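\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{{\bf I}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\la}{\lessapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\Vert #1\Vert_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{The Sharp Burer--Monteiro Threshold and Covariance Condensation for Invariant Ensembles with a Soft Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
S-AMP replaces the second-moment constraints of the Gibbs free energy by a scalar R-transform identity. We study the zero-mean stationary point for a binary prior at temperatures so low that this identity has reached the edge of the spectrum. At zero temperature the problem is the Max-Cut semidefinite program (SDP). We assume that the $N\times N$ cost matrix is orthogonally invariant, that its spectrum has bounded width, and that the fraction of eigenvalues within distance $x$ of the smallest one grows like $x^p$ with $1<p<2$. We find an explicit $k_0$ of order $N^{1/(p+1)}$ with the following property. With probability tending to one, every second-order critical point of the Burer--Monteiro factorization of width at least $(1+\epsilon)k_0$ solves the SDP, and no factor of width at most $(1-\epsilon)k_0$ does. For the Gaussian orthogonal ensemble $k_0\approx0.932N^{2/5}$, whereas the guarantee for generic costs requires width about $\sqrt{2N}$. At each fixed positive temperature below the critical one we determine the stationary covariance up to $o(N)$ in trace norm. It contains an explicit condensate whose dimension is of order $N^{1/(p+1)}$.
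\end{abstract}

\section{Introduction}
Expectation propagation \cite{Minka} and the adaptive TAP method \cite{OW} look for stationary points of a Gibbs free energy under first- and second-moment constraints. The second-moment constraints are the expensive ones, because they prescribe the diagonal of an inverse matrix. For invariant matrix ensembles, \c{C}akmak, Winther and Fleury \cite{SAMP} remove the inversion by treating the diagonal matrix of Lagrange multipliers as free from the random matrix. The result is a scalar identity that involves the R-transform.

This reduction has a boundary. On the real axis the Stieltjes transform can be inverted only up to the edge of the spectrum. Moreover, the multipliers are functions of the random matrix, and near the edge this dependence matters. One would like to know what the stationary point looks like beyond the boundary, and how large a representation is needed to find it without a matrix inversion.

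We answer these questions for the zero-mean stationary point with a binary prior, the second one at zero temperature only. This point solves the Max-Cut SDP \cite{GW} with a log-determinant barrier whose weight is the temperature. The standard inversion-free approach to the SDP is the Burer--Monteiro factorization \cite{BM}, which searches locally over factors with $r$ columns. Boumal, Voroninski and Bandeira \cite{BVB} proved that, for almost every cost matrix, all second-order critical points are optimal once $r(r+1)/2>N$. Waldspurger and Waters \cite{WW} showed that this fails on a set of costs of positive measure when $r(r+1)/2+r\le N$. For smaller widths, second-order critical points are approximately optimal, with an error of order $N/r$ for a cost of bounded norm \cite{MMMO}. Exact optimality at small width is known for costs that contain a strong planted signal, e.g.\ \cite{BBV}.

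The same optimization problem describes a vector spin glass with infinitely many components, see e.g.\ \cite{TKY}. For Gaussian couplings Hastings \cite{Hastings} predicted that the ground state occupies of order $N^{2/5}$ dimensions. Aspelmeier and Moore \cite{AM} interpreted this as a generalized Bose--Einstein condensation. They also observed that at low positive temperatures the small eigenvalues of the precision matrix vanish like $N^{-b}$, with an undetermined exponent $b$. On the rigorous side, Montanari and Sen \cite{MS} found the leading order of the SDP value. Bhardwaj and Narayanan \cite{BN} gave lower bounds on the optimal rank for random instances. The recent preprint \cite{ORS} treats the optimal rank and the cost of a rank constraint on the scale $N^{2/5}$, and we claim no priority for this exponent. However, the rank of the optimum does not control the other critical points: the counterexamples in \cite{WW} have an optimum of rank one.

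Our main result, Theorem~\ref{thm1}, concerns invariant ensembles with an edge exponent $1<p<2$. This class includes the Gaussian orthogonal ensemble (GOE) and Wishart matrices with aspect ratio above one. We show that the width at which \emph{all} second-order critical points solve the SDP is asymptotically equal to the smallest width at which \emph{any} factor solves it, and we compute this width. To our knowledge, no sharp threshold of this kind has been published for a random cost without a planted signal. Theorem~\ref{thm2} describes the condensate at positive temperatures below the critical one. For the GOE it gives $b=3/5$ for the bulk of the condensed modes.

The proof has three steps. First, the diagonal constraints induce a quadratic penalty on the part of the covariance that lives at the edge. Second, the coefficient of this penalty reappears in the Hessian, which forces every sufficiently wide second-order critical point to be nearly optimal. Here we pair the weakest directions of the factor with the part of the optimum that it misses, as Zhang \cite{Zhang} does for strongly convex objectives. Third, we bound the exact rank of a nearly optimal second-order critical point. We make no independence or freeness assumption on the multipliers.

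\subsubsection*{Notations} We write $(\cdot)^\dagger$ for transposition, $\circ$ for the entrywise product and $\ip XY=\tr X^\dagger Y$. The operator, Frobenius and trace norms are $\Vert\cdot\Vert$, $\fro\cdot$ and $\Vert\cdot\Vert_1$, and $\vert\cdot\vert$ is the Euclidean norm. A scalar added to a matrix is a multiple of the identity $\Id$. The diagonal of $X$ is $\diag(X)$ as a vector and $\Diag(X)$ as a matrix. For a vector $u$, $\diag(u)$ is the corresponding diagonal matrix. The traceless part of $X$ is $X^\circ$ and its positive part is $X_+$. The standard basis vectors are $e_i$. A matrix $V$ has rows $v_i$ and columns $v^b$. The rows indexed by a set $\cI$ form $V_\cI$, and $X_{\cI\cI'}$ is a submatrix. We write
\[
a\lesssim b\ \text{ if }\ a\le Cb,\qquad a\la b\ \text{ if }\ \vert a\vert\le b(\log N)^C,\qquad a\ll b\ \text{ if }\ \vert a\vert\le N^{-c}b
\]
for large $N$ and constants $C,c>0$. The last two relations are also written $a=\tilde O(b)$ and $a=\oo(b)$. In a hypothesis these constants are arbitrary but fixed, and the constants in the conclusion may depend on them. The abbreviation w.h.p.\ means with probability tending to one.

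\section{System Model and Review of the Burer--Monteiro Factorization}
Let $x\in\{\pm1\}^N$ have the uniform prior and the likelihood factor $\exp(-x^\dagger Jx/2T)$, where $J$ is symmetric and $T>0$. In the model of \cite{SAMP}, a likelihood proportional to $\exp(-\vert Ax\vert^2/2T)$ gives $J=A^\dagger A$. If the multipliers of the first-moment constraints vanish, every single-site belief has mean zero and variance one. The stationary-point equations of \cite{SAMP} then ask for a diagonal matrix $\Lambda_{\rm x}$ such that
\begin{equation}
\Sigma=(\Lambda_{\rm x}+J/T)^{-1}\succ0,\qquad \Diag(\Sigma)=\Id. \label{EP}
\end{equation}
The quantities that S-AMP replaces by a scalar are the cavity precisions $1-[\Lambda_{\rm x}]_{ii}$.

Put $\cE\triangleq\{X\succeq0:\Diag(X)=\Id\}$. Equations \eqref{EP} are the optimality conditions for the strictly convex function $\ip J\Sigma-T\log\det\Sigma$ on $\cE$. Hence they have a unique solution $\Sigma_T$. At $T=0$ we obtain the SDP
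\begin{equation}
\min_{X\in\cE}\ \ip JX. \label{SDP}
\end{equation}
Adding a scalar to $J$ does not change the minimizers. We therefore work with $H\triangleq J-\lambda_{\min}\succeq0$, where $\lambda_{\min}$ is the smallest eigenvalue of $J$.

\subsection{\rm The factorization summarized}
The factorization of width $r$ minimizes $\ip H{VV^\dagger}$ over matrices $V\in\RR^{N\times r}$ with unit rows. To such a $V$ we associate
\[
X\triangleq VV^\dagger,\qquad \Lambda\triangleq-\Diag(HX),\qquad S\triangleq H+\Lambda.
\]
We call $V$ a \emph{second-order critical point} if
\begin{equation}
SV=0\qquad\text{and}\qquad \ip{\dot V}{S\dot V}\ge0\quad\text{whenever }\diag(\dot VV^\dagger)=0. \label{SOC}
\end{equation}
Every local minimizer satisfies \eqref{SOC}, see \cite{BVB}. The next lemma collects known facts. Its averaging argument is from \cite{MMMO}, and its last assertion is from \cite{JBAS}.

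\begin{lemma}\label{lemdet}
Let $V$ be a second-order critical point of width $r\ge2$. Then for all $X'\in\cE$
\begin{equation}
\ip H{X'}-\ip HX=\ip S{X'},\qquad \tr\Lambda=-\ip HX,\qquad \fro\Lambda^2\le\Vert H\Vert\ip HX,\qquad S\succeq-\frac{\Vert H\Vert}{r-1}. \label{det}
\end{equation}
If $\rank V<r$, then $X$ solves \eqref{SDP}.
\end{lemma}
\begin{IEEEproof}
The two identities follow from the definition of $\Lambda$. The third claim follows from $\fro\Lambda=\fro{\Lambda V}=\fro{HV}$. For $u\in\RR^N$, apply \eqref{SOC} with $\dot v_i=u_i(\xi-\ip{v_i}\xi v_i)$ and sum over an orthonormal basis of vectors $\xi$. This gives $(r-2)S+S\circ X\circ X\succeq0$. By the Schur product theorem, $S\circ X\circ X=S-H+H\circ X\circ X\preceq S+\Vert H\Vert$, which proves the fourth claim. If $V\xi=0$ with $\xi\ne0$, the directions $\dot V=u\xi^\dagger$ show that $S\succeq0$. The first identity then gives optimality.
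\end{IEEEproof}

\section{The Stationary Points in the Large System Limit}
\subsection{\rm Assumptions and Main Results}
Write $H=OEO^\dagger$, where $E$ is diagonal with entries $0=h_1\le\dots\le h_N$. Let $n(x)$ be the number of indices $j$ with $h_j\le x$.
\begin{assumption}
The matrix $O$ is Haar distributed on the orthogonal group, and the eigenvalues are deterministic.
\end{assumption}
Random eigenvalues that are independent of $O$ are covered by conditioning on them.
\begin{assumption}
There are constants $p\in(1,2)$ and $\kappa,g,C>0$ such that, with $\delta\triangleq N^{-1/(p+1)}$:
{\rm a)} $h_N\le C$, and $C^{-1}Nx^p\le n(x)\le CNx^p$ for $\delta\le x\le1$;
{\rm b)} $n(x\delta)/(N\delta^p)\to\kappa x^p$ for each fixed $x>0$;
{\rm c)} $N^{-1}\tr(H+\delta)^{-1}\to g$.
\end{assumption}
A density that vanishes like a square root corresponds to $p=3/2$. The constant $g$ is the value of the Stieltjes transform at the edge, and $1/g$ is the critical temperature. For $0\le T<1/g$ we define
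\begin{equation}
t\triangleq Tg,\quad g_T\triangleq g\Big(1-\frac t2\Big),\quad
\theta_T\triangleq\Big(\frac{(p+1)(1-t)}{g_T\kappa N}\Big)^{\frac1{p+1}},\quad
k_T\triangleq\kappa N\theta_T^p,\quad X_T\triangleq g_TN(\theta_T-H)_+. \label{defs}
\end{equation}
In particular $k_0=((p+1)/g)^{p/(p+1)}(\kappa N)^{1/(p+1)}$.

\begin{theorem}\label{thm1}
Let Assumptions~1 and~2 hold and fix $\epsilon\in(0,1)$. Then w.h.p.\ the following statements hold.

{\rm a)} For all $r\ge(1+\epsilon)k_0$ and all second-order critical points $V$ of width $r$, the matrix $VV^\dagger$ solves \eqref{SDP}.

{\rm b)} Every solution $X$ of \eqref{SDP} satisfies
\[
\vert\rank X-k_0\vert<\epsilon k_0,\qquad \Vert X-X_0\Vert_1\le\epsilon N,\qquad \Big\vert\ip HX-\frac{p+1}{p+2}N\theta_0\Big\vert\le\epsilon N\theta_0.
\]
In particular, no factor of width $r\le(1-\epsilon)k_0$ yields a solution.
\end{theorem}

\begin{theorem}\label{thm2}
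Let Assumptions~1 and~2 hold and fix $0<T<1/g$. Let $\lambda_j(\Sigma_T)$ be the $j$th largest eigenvalue of the solution of \eqref{EP}. Then for each fixed $u>0$, in probability,
\begin{gather}
\frac1N\big\Vert\Sigma_T-T(H+\delta)^{-1}-X_T\big\Vert_1\to0,\qquad
\frac{\lambda_{\lceil uk_T\rceil}(\Sigma_T)}{g_TN\theta_T}\to(1-u^{1/p})_+, \label{cond}\\
\frac1N\sum_i\Big\vert[\Lambda_{\rm x}]_{ii}+\frac{\lambda_{\min}}T\Big\vert\to0. \label{stick}
\end{gather}
\end{theorem}
Thus a fraction $1-t$ of the total variance condenses on about $k_T$ modes, with variances of order $N^{p/(p+1)}$.

\subsubsection*{Example: The GOE and the iid Gaussian case} Let $J$ be a GOE matrix with limiting spectrum $[-2,2]$. Alternatively, let $J=A^\dagger A$, where $A$ has $\lfloor\alpha N\rfloor$ rows, $\alpha>1$, and iid centered Gaussian entries of variance $1/(\alpha N)$. In both cases the rigidity theorems \cite{EYY,PY} imply that, almost surely for large $N$, each eigenvalue is within $N^{-1/2}$ of the corresponding quantile of the limiting law. Since $N^{-1/2}\ll N^{-2/5}$, Assumption~2 holds with $p=3/2$. For the GOE we have $\kappa=2/(3\pi)$ and $g=1$, so the threshold is
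\begin{equation}
k_0=\frac52\Big(\frac{4N}{15\pi}\Big)^{2/5}\approx0.932N^{2/5}. \label{goe}
\end{equation}
For $A^\dagger A$ put $\beta=\alpha^{-1/2}$. Then $\kappa=2/(3\pi\beta^{3/2}(1-\beta)^2)$ and $g=1/(\beta(1-\beta))$, so \eqref{goe} is multiplied by $(1-\beta)^{-1/5}$. By \eqref{stick}, the cavity precisions concentrate at $1+(1-\beta)^2/T$. The closed-form R-transform used in \cite{SAMP} gives $1/(T+\beta^2)$ instead. The difference is $(T-1/g)^2/(T(T+\beta^2))$, so the closed form does not describe this stationary point at any $T<1/g$. The same sticking at the edge is familiar from spherical integrals \cite{GM}.

\subsection{\rm Reduction to the Edge of the Spectrum}
Put $M\triangleq\lceil N^{1/4}\delta^{-1/2}\rceil$. We split $O=(U\ \,O_1)$ and $E=E_0\oplus E_1$ after the first $M$ indices and define
\[
P\triangleq UU^\dagger,\qquad P^\perp\triangleq\Id-P,\qquad B\triangleq O_1E_1^{-1}O_1^\dagger,\qquad B_x\triangleq(H+x)^{-1}.
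\]
Note that $N\delta^p=1/\delta$. Assumption~2-a) and summation over dyadic ranges of eigenvalues give, for $\delta\le x\le1$,
\begin{equation}
1/\delta\ll M\ll\sqrt N,\quad \delta\ll h_M\ll1,\quad \tr B_x\lesssim N,\quad \tr B_x^2\lesssim Nx^{p-2},\quad \fro B^2\lesssim\delta^{-3}. \label{scales}
\end{equation}
Hence $\Vert B-B_\delta\Vert_1\le M/\delta+\delta\fro B^2\ll N$. In all proofs we let $g$ denote the finite-size value $\tr B/N$, which converges to the constant in Assumption~2, and we define $t$ and $g_T$ accordingly. Integrating the bound on $\tr B_x^2$ gives
\begin{equation}
\tr B_x/N=g+O(x^{p-1})+\oo(1). \label{gx}
\end{equation}
Let $\theta$ solve $g_T\tr(\theta-E)_+=1-t$, and put
\[
F_*\triangleq(\theta-E_0)_+,\qquad Y_*\triangleq g_TNF_*,\qquad X_*\triangleq UY_*U^\dagger,\qquad k\triangleq\rank Y_*.
\]
Since $\tr(\theta-E)_+=\int_0^\theta n(x)\,{\rm d}x$, Assumption~2-b) shows that $\theta/\theta_T\to1$, $k/k_T\to1$ and $\Vert X_*-X_T\Vert_1=o(N)$. In particular $\theta$ and $1/k$ are of order $\delta$, $\fro{F_*}^2\lesssim\delta$ and $\Vert Y_*\Vert\lesssim N\delta$. We introduce
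\[
\Phi(Y)\triangleq\ip{E_0}Y+\frac{\fro Y^2}{2g_TN},\qquad \Phi_*\triangleq\Phi(Y_*)=(1-t)N\theta-\frac{g_TN}2\fro{F_*}^2.
\]
Finally, we normalize the objective as $f_0(\Sigma)\triangleq\ip H\Sigma$ and, for $T>0$,
\[
f_T(\Sigma)\triangleq\ip H\Sigma-T\log\det\Sigma-T(N-M)+T\log\det(TE_1^{-1}).
\]
The following proposition, proved in Appendix~\ref{appval}, shows that $\Phi$ is the effective objective at the edge.

\begin{proposition}\label{propval}
Fix $0\le T<1/g$. Then w.h.p.\ the following statements hold.

{\rm a)} Some $\Sigma\in\cE$ has $f_T(\Sigma)\le\Phi_*+\oo(N\delta)$. For $T=0$ one can take $\Sigma=V_{\rm c}V_{\rm c}^\dagger$, where $V_{\rm c}\in\RR^{N\times M}$ and $\fro{V_{\rm c}-UY_*^{1/2}}^2\ll N$.

{\rm b)} Every $\Sigma\in\cE$ with $f_T(\Sigma)\lesssim N\delta$ satisfies $\fro\Sigma\la N\sqrt\delta$ and
\[
f_T(\Sigma)\ge\Phi_*+\frac{\fro{U^\dagger\Sigma U-Y_*}^2}{2g_TN}-\oo(N\delta).
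\]

{\rm c)} Every $\Sigma\in\cE$ with $f_T(\Sigma)\le\Phi_*+\oo(N\delta)$ satisfies $\Vert\Sigma-TB-X_*\Vert_1\ll N$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Parts a) and c) give $\Vert\Sigma_T-TB-X_*\Vert_1\ll N$, which is the first limit in \eqref{cond}. Apart from $o(k)$ of them, the singular values of this difference are $o(N\delta)$. Moreover $\Vert B\Vert\le1/\delta\ll N\delta$. Weyl's inequalities and Assumption~2-b) now give the second limit. Taking diagonals in $(T\Lambda_{\rm x}+\lambda_{\min}+H)\Sigma_T=T$ yields
\[
T\Lambda_{\rm x}+\lambda_{\min}=\Diag\big(TP-HX_*-H(\Sigma_T-TB-X_*)\big).
\]
The right side has trace norm $\ll N$, which proves \eqref{stick}.
\end{IEEEproof}

\subsection{\rm The Second-Order Critical Points}
Let now $T=0$. Since $k/k_0\to1$ and $\epsilon$ is arbitrary, it suffices to consider second-order critical points of width $r\ge(1+\epsilon)k$. We call these points \emph{wide}. By Lemma~\ref{lemdet} and Proposition~\ref{propval}, w.h.p.\ every wide point satisfies
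\begin{equation}
S\succeq-C\delta,\qquad \ip HX\lesssim N\delta,\qquad \fro\Lambda^2\lesssim N\delta,\qquad \fro X\la N\sqrt\delta. \label{apriori}
\end{equation}
Put $s\triangleq\lfloor\epsilon k/6\rfloor$, and let $y$ be the $(r-s)$th largest eigenvalue of $V^\dagger PV$. Multiplying $V$ on the right by an orthogonal matrix, we may assume that the columns of $K\triangleq U^\dagger V$ are orthogonal with nonincreasing lengths. Note that $y\le N/(r-s)\lesssim N\delta$. The next two propositions are proved in Appendices~\ref{appcurv} and~\ref{appker}.

\begin{proposition}\label{propcurv}
W.h.p., for every wide point and every $W\in\RR^{N\times M}$ with rows of length at most one and $\ip H{WW^\dagger}\lesssim N\delta$,
\[
\ip S{WW^\dagger}\ge-\frac y{gN}\fro{U^\dagger W}^2-\oo(N\delta).
\]
\end{proposition}

\begin{proposition}\label{propker}
W.h.p., every wide point with $\ip HX\le\Phi_*+\oo(N\delta)$ satisfies $\dim\ker S\le(1+\epsilon/2)k$.
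\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Let $N^{-c}$ bound the relative errors in Propositions~\ref{propval}-a), \ref{propval}-b) and~\ref{propcurv}, and put $\rho=N^{-c/5}$. We first show that every wide point has $y\le\rho N\delta$.

Suppose that $y>\rho N\delta$. Let $\Pi$ be the projector in $\RR^M$ onto the span of the first $r-s$ columns of $K$, and put $\Pi^\perp=\Id-\Pi$. These columns have squared lengths at least $y$. Hence $\Pi$ has rank $r-s$, and there is a matrix $\Psi$ with $K\Psi=\Pi Y_*^{1/2}$ and $\Vert\Psi\Vert^2\le\Vert Y_*\Vert/y\lesssim1/\rho$. Let $W=V_{\rm c}-V\Psi$. Since $SV=0$, we have $\ip S{WW^\dagger}=\ip S{V_{\rm c}V_{\rm c}^\dagger}$. Moreover,
\[
\fro{U^\dagger W}^2\le\ip{\Pi^\perp}{Y_*}+3N^{1-c/2}.
\]
We apply Proposition~\ref{propcurv} to $W/(1+\Vert\Psi\Vert)$ and use the first identity in \eqref{det}. This gives
\[
\ip HX\le\Phi_*+\frac y{gN}\ip{\Pi^\perp}{Y_*}+O(N^{1-c/2}\delta).
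\]
With $Y=KK^\dagger$, a comparison with Proposition~\ref{propval}-b) yields
\begin{equation}
\fro{Y-Y_*}^2-2y\ip{\Pi^\perp}{Y_*}\lesssim N^{2-c/2}\delta. \label{key}
\end{equation}
On the other hand, the left side of \eqref{key} equals
\[
\fro{Y+y\Pi^\perp-Y_*}^2-2y\ip{\Pi^\perp}Y-y^2(M-r+s).
\]
We have $Y+y\Pi^\perp\succeq y$. Compression to the kernel of $Y_*$ therefore shows that the first term is at least $y^2(M-k)$. Also $\ip{\Pi^\perp}Y\le sy$. Thus the left side of \eqref{key} is at least
\[
y^2(r-k-3s)\ge y^2\epsilon k/2\gtrsim N^{2-2c/5}\delta,
\]
which contradicts \eqref{key} for large $N$.

Hence $y\ll N\delta$. Proposition~\ref{propcurv} with $W=V_{\rm c}$ now gives $\ip HX\le\Phi_*+\oo(N\delta)$. By Proposition~\ref{propker},
\[
\rank V\le\dim\ker S\le(1+\epsilon/2)k<r,
\]
and Lemma~\ref{lemdet} proves part a).

If $X$ solves \eqref{SDP}, then $X^{1/2}$ is a wide point, so the upper bound on the rank applies to $X$. Proposition~\ref{propval}-c) gives the bound in trace norm. As in the proof of Theorem~\ref{thm2}, it follows that the eigenvalue of $X$ with index $\lceil(1-\epsilon/2)k_0\rceil$ is positive. Finally, $\ip HX=\Phi_*+\oo(N\delta)$, and
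\[
\frac g2\fro{F_*}^2=g\int_0^\theta(\theta-x)n(x)\,{\rm d}x=(1+o(1))\frac\theta{p+2}.
\]
This proves part b).
\end{IEEEproof}

\section{Conclusion}
For invariant ensembles with edge exponent $1<p<2$, the zero-mean stationary covariance below the critical temperature splits, up to $o(N)$ in trace norm, into a resolvent at the edge and a condensate. The condensate depends on the ensemble through $p$, $\kappa$ and $g$. At zero temperature its dimension is also the sharp threshold for the Burer--Monteiro factorization: any fixed relative excess of width makes all second-order critical points optimal.

Theorem~\ref{thm1} concerns exact second-order critical points and gives no bound on the running time of an algorithm. It leaves open the window $r=(1+o(1))k_0$ and the number of local minima below it. The proof uses Haar eigenvectors, so it does not cover random graphs. Stationary points with nonzero means and non-Gaussian output channels remain to be treated.

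\appendices
\section{Preliminaries}\label{apppre}
\subsection{\rm Standard Inequalities}
For $Z\succeq0$ and a projector $Q$, writing $Z-QZQ=(\Id-Q)Z+QZ(\Id-Q)$ gives
\begin{equation}
\Vert Z-QZQ\Vert_1\le2\big(\tr Z\cdot\ip{\Id-Q}Z\big)^{1/2}. \label{gentle}
\end{equation}

Let $\Delta$ be a fixed symmetric matrix and $u$ a uniform unit vector. The Hanson--Wright inequality \cite{HDP}, applied to a Gaussian vector and its length, gives $\vert u^\dagger\Delta^\circ u\vert\lesssim(\sqrt a\fro\Delta+a\Vert\Delta\Vert)/N$ with probability at least $1-3e^{-a}$. By a net and a union bound, with probability at least $1-N^{-10}$,
\begin{equation}
\Vert(O\Delta^\circ O^\dagger)_{\cI\cI}\Vert\la\big(\sqrt{\vert\cI\vert}\,\fro\Delta+\vert\cI\vert\,\Vert\Delta\Vert\big)/N\qquad\text{for all sets }\cI. \label{HW}
\end{equation}
By invariance, the same bound holds for the compression to any fixed subspace. In particular $u^\dagger O\Delta^\circ O^\dagger u'\la\fro\Delta\vert u\vert\vert u'\vert/N$ for fixed vectors $u,u'$. Given $U$, we can write $O_1=U_\perp O''$, where $U_\perp$ depends only on $U$ and $O''$ is Haar of size $N-M$. Estimates for Haar matrices therefore apply to $O''$ with data that depend on $U$.

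On each component of the orthogonal group, a set of conditional probability at least $1/2$ is within Frobenius distance $a$ of $O$ with probability at least $1-2e^{-cNa^2}$ \cite{GrM}. A union bound gives the following \emph{transfer principle}. Let $\mathcal G_j$, $j\in\mathcal J$, be sets of orthogonal matrices, each of probability at least $3/4$. Then, with probability at least $1-N^{-2}$,
\begin{equation}
\text{for every }j\in\mathcal J\text{ there is }O'\in\mathcal G_j\text{ with }\fro{O-O'}^2\lesssim\log(N\vert\mathcal J\vert)/N. \label{transfer}
\end{equation}
This principle lets us handle data that depend on $O$.

We also use three moment bounds \cite{HDP,Rud}, in dimensions at most $N^2$. For a standard Gaussian matrix $G$, Chevet's inequality reads $(\EE\Vert C_1GC_2\Vert^2)^{1/2}\lesssim\Vert C_1\Vert\fro{C_2}+\fro{C_1}\Vert C_2\Vert$. For independent random signs and fixed symmetric matrices, the matrix Khintchine inequality reads $\EE\Vert\sum_i\pm A_i\Vert\la\Vert\sum_iA_i^2\Vert^{1/2}$. For iid vectors $\xi_1,\dots,\xi_N$ with $\mathsf C=\EE\,\xi_1\xi_1^\dagger$ and $\mu=\EE\max_i\vert\xi_i\vert^2$, Rudelson's inequality reads
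\begin{equation}
\EE\Big\Vert\sum_i\xi_i\xi_i^\dagger-N\mathsf C\Big\Vert\la\sqrt{N\Vert\mathsf C\Vert\mu}+\mu. \label{rud}
\end{equation}
By Markov's inequality, a bound $\la$ on the expectation of a norm also holds w.h.p.

\subsection{\rm Diagonal Matrices in a Haar Basis}
\begin{lemma}\label{lemhaar}
Let $\Delta$ be a fixed traceless symmetric matrix. Let $C_1,C_2$ be fixed matrices with $N$ rows and at most $N$ columns. Then
\begin{align}
\EE\Vert C_1^\dagger O^\dagger\Delta OC_1\Vert&\la\fro{C_1}\big(\Vert\Delta\Vert\fro{C_1}+\fro\Delta\Vert C_1\Vert\big)/N, \label{op}\\
\EE\sup_D\fro{C_2^\dagger O^\dagger DOC_1}&\la\fro{C_1}\fro{C_2}/N+\Vert C_1\Vert\Vert C_2\Vert/\sqrt N, \label{KR}
\end{align}
where $D$ ranges over traceless diagonal matrices with $\fro D\le1$. Moreover, w.h.p., for all symmetric $M\times M$ matrices $F$,
\begin{equation}
\fro{\Diag(UFU^\dagger)^\circ}^2=(2+\oo(1))\fro F^2/N. \label{RIP}
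\end{equation}
\end{lemma}
\begin{IEEEproof}
We compare with a Gaussian matrix by Jensen's inequality, in the spirit of \cite{Tropp}. Let $G$ be standard Gaussian of size $N\times N$ with rows $\gamma_i$. Write $G=\Theta O$, where $\Theta=(GG^\dagger)^{1/2}$ is independent of $O$. The self-adjoint map $\Delta\mapsto\EE\,\Theta\Delta\Theta$ commutes with orthogonal conjugations. Hence it acts on traceless symmetric matrices as a scalar $a$. Testing it on $e_1e_2^\dagger+e_2e_1^\dagger$ gives
\[
a=\EE(\Theta_{11}\Theta_{22}+\Theta_{12}^2)\ge\frac{\EE(\tr\Theta)^2-\EE\tr\Theta^2}{N(N-1)}\gtrsim N,
\]
since $\EE\tr\Theta\gtrsim N^{3/2}$ and $\EE\tr\Theta^2=N^2$. As $aO^\dagger\Delta O=\EE[G^\dagger\Delta G\mid O]$, it suffices to prove \eqref{op} and \eqref{KR} with $G/\sqrt N$ in place of $O$.

For \eqref{op} we may take $\Delta$ diagonal, so that $G^\dagger\Delta G=\sum_i\Delta_{ii}(\gamma_i\gamma_i^\dagger-\Id)$. Symmetrization and the Khintchine inequality give
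\[
\EE\Vert C_1^\dagger G^\dagger\Delta GC_1\Vert\la\EE\big[\max_i\vert C_1^\dagger\gamma_i\vert\,\Vert\Delta GC_1\Vert\big].
\]
The Cauchy--Schwarz and Chevet inequalities now yield \eqref{op}. For \eqref{KR}, regard $\xi_i=C_2^\dagger(\gamma_i\gamma_i^\dagger-\Id)C_1$ as vectors. The supremum is at most $\Vert\sum_i\xi_i\xi_i^\dagger\Vert^{1/2}/N$. Apply \eqref{rud} with $\Vert\mathsf C\Vert\le2\Vert C_1\Vert^2\Vert C_2\Vert^2$ and $\mu\la\fro{C_1}^2\fro{C_2}^2$.

For \eqref{RIP} write $U=G(G^\dagger G)^{-1/2}$, where $G$ now has size $N\times M$. Then $UFU^\dagger=G\tilde FG^\dagger/N$, and w.h.p.\ $\fro{\tilde F}=(1+\oo(1))\fro F$ for all $F$. Let $\xi_i=\gamma_i\gamma_i^\dagger-\Id$, with average $\bar\xi$. The left side of \eqref{RIP} equals $N^{-2}\sum_i\ip{\xi_i}{\tilde F}^2-N^{-1}\ip{\bar\xi}{\tilde F}^2$. On symmetric matrices $\mathsf C$ is twice the identity. Moreover $\mu\la M^2\ll N$ and $\EE\fro{\bar\xi}^2\lesssim M^2/N$. The claim follows from \eqref{rud}.
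\end{IEEEproof}

\begin{lemma}\label{lemunif}
W.h.p., for all $Z\succeq0$ and all diagonal $D$,
\begin{align}
\ip{D^\circ}Z&\la\frac{\fro D}{\sqrt N}\fro Z+\Big(\Vert D\Vert+\frac{\fro D}{\sqrt{N\delta}}\Big)\ip{H+\delta}Z, \label{unif}\\
\fro Z&\lesssim\Vert\Diag(Z)^\circ\Vert_1+\delta^{-1/2}\ip{H+\delta}Z. \label{small}
\end{align}
\end{lemma}
\begin{IEEEproof}
First let $D$ be the indicator of a set of size $m\ge1$. By \eqref{op}, with probability at least $3/4$,
\[
\Vert(E+\delta)^{-1/2}O^\dagger D^\circ O(E+\delta)^{-1/2}\Vert\la1+\sqrt{m/(N\delta)}.
\]
There are at most $N^m$ such sets. By \eqref{transfer}, w.h.p.\ for every $m$ and every set, this bound holds for some $O'$ with $\fro{O^\dagger D^\circ O-O'^\dagger D^\circ O'}\la\sqrt{m/N}$. Pairing with $O^\dagger ZO$ proves \eqref{unif} for indicators. A general $D$ is the integral over $0<a<\Vert D\Vert$ of the indicator of $\{D_{ii}>a\}$ minus that of $\{D_{ii}<-a\}$. These sets have sizes at most $m(a)=\min(N,\fro D^2/a^2)$, and $\int_0^{\Vert D\Vert}\sqrt{m(a)}\,{\rm d}a\la\fro D$. This proves \eqref{unif}.

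For \eqref{small} we use the small-ball method \cite{Men}. Let $\bar O$ consist of the first $\lfloor N/4\rfloor$ columns of $O$, and let $\bar E$ be the corresponding block of $E$. The other eigenvalues are bounded below by a constant. By \eqref{gentle}, compression to the range of $\bar O$ changes $Z$ by $O(\delta^{-1/2}\ip{H+\delta}Z)$ in trace norm. We may thus assume that $Z=\bar O\bar Z\bar O^\dagger$.

Realize $\bar O$ by the QR decomposition $G=\sqrt N\,\bar O\Theta$ of a Gaussian matrix. W.h.p.\ the singular values of $\Theta$ lie in $[1/3,2]$. Then $Z=G\tilde ZG^\dagger/N$, where $\tilde Z=\Theta^{-1}\bar Z(\Theta^{-1})^\dagger$ and $\fro Z\le4\fro{\tilde Z}$. Since $\Theta^{-1}$ is upper triangular, $\sum_{j>m}\tilde Z_{jj}\le9\sum_{j>m}\bar Z_{jj}$ for all $m\ge0$. Summation by parts gives $\ip{\bar E+\delta}{\tilde Z}\le9\ip{H+\delta}Z$. Taking differences of consecutive diagonal entries, we get
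\[
\Vert\Diag(Z)^\circ\Vert_1\ge\frac2N\sum_{i\le N/2}\vert a_i^\dagger\tilde Zb_i\vert,
\]
where the vectors $a_i,b_i=(\gamma_{2i-1}\pm\gamma_{2i})/\sqrt2$ are independent and standard Gaussian.

By homogeneity it remains to bound the right side below by a constant on the set of $\tilde Z\succeq0$ with $\fro{\tilde Z}=1$ and $\ip{\bar E+\delta}{\tilde Z}\le c_1\sqrt\delta$, for a small constant $c_1$. Put $\psi_i=\min(\vert a_i^\dagger\tilde Zb_i\vert,1)$. The variable $a_i^\dagger\tilde Zb_i$ has second moment $1$ and fourth moment at most $9$. The Paley--Zygmund inequality thus gives $\EE\psi_i\ge c_2$ for an absolute constant $c_2>0$. Symmetrization, the contraction principle and two applications of Chevet's inequality give, with $C_1=(\bar E+\delta)^{-1/2}$,
\[
\EE\sup_{\tilde Z}\Big\vert\sum_i(\psi_i-\EE\psi_i)\Big\vert\lesssim c_1\sqrt\delta\,\EE\Big\Vert\sum_iC_1a_ib_i^\dagger C_1\Big\Vert
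\lesssim c_1\sqrt\delta\big(\sqrt N\Vert C_1\Vert\fro{C_1}+\fro{C_1}^2\big)\lesssim c_1N.
\]
For small $c_1$, the bounded differences inequality yields $\inf_{\tilde Z}\sum_i\psi_i\ge c_2N/8$ w.h.p.
\end{IEEEproof}

\subsection{\rm Trial Multipliers and the Response of the Bulk}
\begin{lemma}\label{lemcert}
Let $F$ be a fixed symmetric $M\times M$ matrix with $\fro F^2\la\delta$. Put $D=\frac N2\Diag(UFU^\dagger)^\circ$, with diagonal entries $d_i$, and $\tilde D=B^{1/2}DB^{1/2}$. With a probability that tends to one uniformly in $F$,
\begin{gather}
\Vert D\Vert\la\sqrt\delta,\qquad \fro D^2=\tfrac N2\fro F^2+\oo(N\delta),\qquad \fro{U^\dagger DU-F}\ll\sqrt\delta,\qquad \Vert\tilde D\Vert\ll1, \label{c1}\\
B_{ii}=g+\oo(\sqrt\delta),\quad [BDB]_{ii}=g^2d_i+\oo(\sqrt\delta),\quad \tr\tilde D\ll N\delta,\quad \fro{\tilde D}^2=g^2\fro D^2+\oo(N\delta). \label{c2}
\end{gather}
On the same event, every $Z=VV^\dagger$ with $\tr Z\le N$ and $\fro Z\la N\sqrt\delta$ satisfies, with $Y=U^\dagger ZU$,
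\begin{equation}
\ip{H+D}Z=\ip{E_0+F}Y-\frac g2\fro F^2\tr Y+\fro{B^{1/2}(H+DP)V}^2+\oo\big(N\delta+\ip HZ\big). \label{c3}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The bound on $\Vert D\Vert$ follows from \eqref{HW}. The map $F\mapsto U^\dagger DU$ is self-adjoint, and its quadratic form is $2\fro D^2/N$. Hence \eqref{RIP} gives the next two bounds. Now condition on $U$. The mean eigenvalue of $U_\perp^\dagger DU_\perp$ is $O(M\Vert D\Vert/N)\ll\delta$, so it contributes $\oo(1)$ to $\Vert\tilde D\Vert$. By \eqref{op} with $C_1=E_1^{-1/2}$, the traceless part contributes $\tilde O(\sqrt{\delta/h_M})\ll1$. This proves \eqref{c1}.

By \eqref{HW} and \eqref{scales} we have $B_{ii}-g\la\delta^{-3/2}/N\ll\sqrt\delta$. Put $u=P^\perp e_i$ and write $Be_i=B_{ii}u/\vert u\vert^2+z$. Given $U$, the law of $z$ is rotation invariant in the subspace orthogonal to $U$ and $u$. Moreover $\vert z\vert^2\le[B^2]_{ii}\la\delta^{-3}/N\ll\sqrt N$. Therefore
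\[
z^\dagger Dz\la\vert z\vert^2(M\Vert D\Vert+\fro D)/N\ll\sqrt\delta,\qquad z^\dagger Du\la\vert z\vert\Vert D\Vert/\sqrt N\ll\sqrt\delta.
\]
Together with $\vert u-e_i\vert^2\la M/N$ this gives the formula for $[BDB]_{ii}$, for all $i$. The rest of \eqref{c2} follows from $\tr\tilde D=\sum_id_i(B_{ii}-g)$ and $\fro{\tilde D}^2=\sum_id_i[BDB]_{ii}$.

Completing the square gives the identity
\[
\ip{H+D}Z=\ip{E_0+U^\dagger DU}Y-\fro{B^{1/2}DPV}^2+\fro{B^{1/2}(H+DP)V}^2+\ip{\tilde D}{H^{1/2}ZH^{1/2}}.
\]
The last term is $\oo(\ip HZ)$, and replacing $U^\dagger DU$ by $F$ costs $\oo(N\delta)$. Given $U$, apply \eqref{HW} to $B$ on the range of $P^\perp DU$, which has dimension at most $M$. This gives
\[
\fro{B^{1/2}DPV}^2=(g+\oo(1))\fro{P^\perp DPV}^2=(g+\oo(1))\ip{U^\dagger D^2U-(U^\dagger DU)^2}Y.
\]
By duality, \eqref{RIP} implies $\fro{U^\dagger(D^2)^\circ U}\lesssim\fro{D^2}/\sqrt N\la\delta$. Also $\fro{(U^\dagger DU)^2}\la\delta$. Hence the last inner product equals $\fro D^2\tr Y/N+\tilde O(N\delta^{3/2})$, and \eqref{c3} follows.
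\end{IEEEproof}

To adjust the lengths of the rows of a factor at the least cost we use a regularized resolvent. Define
\[
\zeta\triangleq\sqrt\delta+\frac\delta{h_M}+\frac M{\sqrt N},\qquad \eta\triangleq\zeta^{1/3},\qquad
\bar g\triangleq\frac{\tr(E_1+\eta)^{-1}}{N-M},\qquad \Gamma\triangleq P+\frac1{\bar g}O_1(E_1+\eta)^{-1}O_1^\dagger.
\]
Then $\zeta/\eta^2\ll1$, and $\bar g=g+\oo(1)$ by \eqref{gx}. Furthermore $\Vert\Gamma\Vert\lesssim1/\eta$ and $\Gamma H\Gamma\preceq h_M+\Gamma/\bar g$. The matrix $\Gamma-\Id$ is traceless and annihilates $U$. Hence \eqref{HW} shows that w.h.p., for any given family of at most $N^3$ vectors $u,u'$ that depend only on $U$,
\begin{equation}
u^\dagger(\Gamma-\Id)u'\la\frac{\vert u\vert\vert u'\vert}{\eta\sqrt N},\qquad u^\dagger\Gamma H\Gamma u\le\Big(\frac1g+\oo(1)\Big)\vert u\vert^2. \label{gam}
\end{equation}

\section{Proof of Proposition~\ref{propval}}\label{appval}
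Throughout we write $\phi(x)=x-\log(1+x)$.

\subsubsection*{Part a)} Take $D$ from Lemma~\ref{lemcert} with $F=F_*$. Then $[X_*]_{ii}=1-t+2g_Td_i$. Define
\[
V_*=UY_*^{1/2},\qquad \tilde V=V_*-g\Gamma DV_*,\qquad \tilde\Sigma=\tilde V\tilde V^\dagger+T(P+B-BDB).
\]
We have $\vert DX_*e_i\vert^2\la N\delta^2$ and $\fro{DV_*}^2\la N\delta$. Thus \eqref{gam} gives $e_i^\dagger(\Gamma-\Id)DX_*e_i\la\delta/\eta$ and $\vert e_i^\dagger(\Gamma-\Id)DV_*\vert^2\la\delta/\eta^2$. It follows that
\[
\vert\tilde v_i\vert^2=(1-gd_i)^2(1-t+2g_Td_i)+\tilde O(\delta/\eta^2)=1-t+tgd_i+\oo(\sqrt\delta).
\]
By \eqref{c2} and $P_{ii}\la M/N$ we obtain $\tilde\Sigma_{ii}=1+\oo(\sqrt\delta)$.

Since $\Gamma HV_*=HV_*$, we have $\ip{HV_*}{\Gamma DV_*}\la N\delta^{3/2}$. The second bound in \eqref{gam} then gives
\[
\ip H{\tilde V\tilde V^\dagger}\le\ip{E_0}{Y_*}+g(1-t)\fro D^2+\oo(N\delta).
\]
For $T>0$, dropping $\tilde V\tilde V^\dagger$ inside the determinant can only increase $f_T$. Hence
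\[
f_T(\tilde\Sigma)\le\ip H{\tilde V\tilde V^\dagger}+T\tr\phi(-\tilde D)+O(M)\le\ip{E_0}{Y_*}+g_T\fro D^2+\oo(N\delta)=\Phi_*+\oo(N\delta).
\]
Choose a diagonal $\nu$ with $\Vert\nu\Vert\ll\sqrt\delta$ such that $\Sigma=(\Id+\nu)\tilde\Sigma(\Id+\nu)\in\cE$. Then
\[
f_T(\Sigma)-f_T(\tilde\Sigma)=2\ip\nu{H\tilde\Sigma-T}+O(N\Vert\nu\Vert^2).
\]
We have $H\tilde\Sigma-T=H\tilde V\tilde V^\dagger+T(HP-P-DB+PDB)$. The trace norm of its diagonal part is at most
\[
\fro{H\tilde V}\fro{\tilde V}+O(M)+T\Vert D\Vert\big(\tr B+\sqrt M\fro B\big)\la N\sqrt\delta.
\]
So the normalization costs $\oo(N\delta)$. For $T=0$ take $V_{\rm c}=(\Id+\nu)\tilde V$, which satisfies $\fro{V_{\rm c}-V_*}^2\la N\delta/\eta^2\ll N$.

\subsubsection*{Part b)} Put $Y=U^\dagger\Sigma U$. For $T=0$ let $Z=\Sigma$ and $R=0$. For $T>0$ let $Z=\Sigma UY^{-1}U^\dagger\Sigma$, so that $\Sigma-Z$ is a Schur complement supported on the range of $P^\perp$. In both cases $U^\dagger ZU=Y$, $Z\preceq\Sigma$ and
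\begin{equation}
\Sigma=Z+TB^{1/2}(\Id+R)B^{1/2},\qquad f_T(\Sigma)\ge\ip HZ+T\tr\phi(R)-TM\log N, \label{schur}
\end{equation}
where $R\succ-\Id$ and $RU=0$. Here we used $\log\det Y\le M\log N$. As $M\log N\ll N\delta$, the hypothesis gives $\ip HZ+\tr\phi(R)\lesssim N\delta$.

Split $R=R_1+R_2$ according to whether the eigenvalues are at most one or larger than one. Then $\fro{R_1}^2+\tr R_2\lesssim N\delta$. By H\"older's inequality,
\begin{equation}
\Vert B^{1/2}RB^{1/2}\Vert_1\le\fro B\fro{R_1}+\Vert B\Vert\tr R_2\ll N. \label{rem}
\end{equation}
Also $\ip{P^\perp}Z\le\ip HZ/h_M\ll N$. Hence both $\tr Z$ and $\tr Y$ equal $(1-t)N+\oo(N)$.

The matrix $Z_2=Z+TB^{1/2}R_2B^{1/2}\succeq0$ satisfies $\ip{H+\delta}{Z_2}\lesssim N\delta$. Since $\Sigma\in\cE$,
\[
\Diag(Z_2)^\circ=-T\Diag(B)^\circ-T\Diag(B^{1/2}R_1B^{1/2})^\circ.
\]
Both terms have Frobenius norm $\tilde O(\sqrt{N\delta})$. For the first this follows from \eqref{c2}. For the second it follows by duality from \eqref{KR} with $C_1=C_2=0\oplus E_1^{-1/2}$. Now \eqref{small} gives $\fro{Z_2}\la N\sqrt\delta$. As $0\preceq\Sigma-Z_2\preceq2TB$, we obtain $\fro\Sigma\la N\sqrt\delta$.

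The matrices $Y/(g_TN)$ therefore lie in a fixed Frobenius ball of radius $\tilde O(\sqrt\delta)$. Take an $N^{-2}$-net of this ball. The logarithm of its size is $\tilde O(M^2)$. By \eqref{transfer}, w.h.p.\ for each $F$ in the net, the conclusions of Lemma~\ref{lemcert} hold for some $O'$ with $\fro{O-O'}\la M/\sqrt N$. Let $D$ and $\tilde D$ be built from $F$ and $O'$. Let $H',\Sigma',Z',R'$ be the conjugates of $H,\Sigma,Z,R$ by $O'O^\dagger$. Since $\ip D\Sigma=\tr D=0$,
\[
\big\vert\ip D{Z'}+T\tr\tilde D+T\ip{\tilde D}{R'}\big\vert=\vert\ip D{\Sigma'}\vert\le2\Vert D\Vert\fro{O-O'}\fro\Sigma\ll N\delta.
\]
Minimization over $R'$ shows that $\tr\phi(R')+\ip{\tilde D}{R'}\ge-\tr\phi(\tilde D)$. Combining these facts with \eqref{schur} and Lemma~\ref{lemcert}, we get
\[
f_T(\Sigma)\ge\ip{H'+D}{Z'}-T\tr\phi(\tilde D)-\oo(N\delta)\ge\ip{E_0+F}Y-\frac{g_TN}2\fro F^2-\oo(N\delta).
\]
The net point nearest to $Y/(g_TN)$ gives $f_T(\Sigma)\ge\Phi(Y)-\oo(N\delta)$. Finally,
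\[
\Phi(Y)-\Phi_*=\ip{E_0+F_*}{Y-Y_*}+\frac{\fro{Y-Y_*}^2}{2g_TN}.
\]
We have $E_0+F_*\succeq\theta$, with equality on the range of $Y_*$. So the inner product is at least $\theta(\tr Y-\tr Y_*)=\oo(N\delta)$.

\subsubsection*{Part c)} Part b) gives $\fro{Y-Y_*}\ll N\sqrt\delta$. Let $Q$ be the projector onto the range of $X_*$. Then $\Vert QZQ-X_*\Vert_1\le\sqrt k\fro{Y-Y_*}\ll N$. Since $\tr Z=\tr X_*+\oo(N)$, we also have $\ip{\Id-Q}Z\ll N$. The claim follows from \eqref{gentle}, \eqref{schur} and \eqref{rem}. This completes the proof.

\section{Proof of Proposition~\ref{propcurv}}\label{appcurv}
We first extend \eqref{SOC} to arbitrary directions $\dot V$. If $\nu=\diag(\dot VV^\dagger)$, then $\dot V-\diag(\nu)V$ is admissible in \eqref{SOC}, and its rows have squared lengths $\vert\dot v_i\vert^2-\nu_i^2$. By \eqref{apriori} the entries of $\Lambda$ are bounded below by a constant. Therefore
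\begin{equation}
\ip{\dot V}{S\dot V}\ge-C\vert\nu\vert\big(\fro{H^{1/2}\dot V}+\vert\nu\vert\big). \label{approx}
\end{equation}
Let $\cB$ be the set of the last $s$ column indices of $V$. We use the directions $\dot V^{ab}=w^ae_b^\dagger-\Xi^{ab}$ for $a\le M$ and $b\in\cB$, where the corrections $\Xi^{ab}$ are constructed as follows.

Put $K'=U^\dagger W$. By \eqref{apriori} and the hypothesis on $W$, we have $\fro{P^\perp V}^2+\fro{P^\perp W}^2\lesssim\zeta N$. Hence
\begin{equation}
(1-C\zeta)N\le\fro K^2\le N,\qquad \fro{K^\dagger K}\la N\sqrt\delta,\qquad \fro{K'}^2\le N. \label{adm}
\end{equation}
Only the first $M$ columns of $K$ can be nonzero. Up to zero columns, the data are thus two matrices of size at most $M\times M$ and the interval $\cB\cap[1,M]$. For each size and each interval take a net of mesh one in the set \eqref{adm}. The logarithm of the total number of net points is $\tilde O(M^2)$, and these points serve all widths $r$.

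Fix a net point $(\hat K,\hat K',\cB)$ and define
\[
\hat V=U\hat K,\quad \hat W=U\hat K',\quad \omega^{ab}=\hat w^a\circ\hat v^b,\quad \Xi^{ab}=\Gamma\diag(\omega^{ab})\hat V,\quad \sigma=\frac1N\sum_{b\in\cB}\vert\hat Ke_b\vert^2.
\]
By \eqref{HW} and \eqref{adm}, w.h.p.\ for all $i$,
\[
\vert\hat v_i\vert^2=1+\tilde O(\zeta),\quad \vert\hat w_i\vert^2\la1,\quad \sum_{b\in\cB}\hat V_{ib}^2=\sigma+\tilde O(\sqrt\delta),\quad \sum_b\hat V_{ib}^4\la\frac{\fro{\hat K^\dagger\hat K}^2}{N^2}\la\delta.
\]
In particular $\Omega_i=\sum_{a,b}(\omega_i^{ab})^2$ satisfies $\Omega_i\la1$ and $\sum_i\Omega_i\vert\hat v_i\vert^2=\sigma\fro{\hat K'}^2+\oo(N)$. We claim that w.h.p.
\begin{align}
\max_i\sum_{a,b}\vert e_i^\dagger\Xi^{ab}\vert^2&\la\eta^{-2},&
\sum_{a,b}\ip{\Xi^{ab}}{H\Xi^{ab}}&\le\frac\sigma g\fro{\hat K'}^2+\oo(N), \label{z1}\\
\sum_{a,b}\vert\Xi^{ab}e_b\vert^2&\ll N,&
\sum_{a,b}\vert\diag(\Xi^{ab}\hat V^\dagger)-\omega^{ab}\vert^2&\ll N. \label{z2}
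\end{align}
The bounds \eqref{z1} follow by applying \eqref{gam} to the columns of $\diag(\omega^{ab})\hat V$. The first sum in \eqref{z2} is at most $\Vert\Gamma\Vert^2\sum_i\vert\hat w_i\vert^2\sum_b\hat V_{ib}^4\la N\delta/\eta^2$. The $i$th entry of the vector in the second sum is
\[
\omega_i^{ab}(\vert\hat v_i\vert^2-1)+e_i^\dagger(\Gamma-\Id)\diag(\omega^{ab})\hat V\hat V^\dagger e_i.
\]
By \eqref{gam}, that sum is $\la N\zeta^2+(\eta^2N)^{-1}\sum_{i,j}\Omega_j\ip{\hat v_i}{\hat v_j}^2\la N\zeta^2+N\delta/\eta^2$. This proves the claim.

By \eqref{transfer}, w.h.p.\ for every net point, all these estimates hold for some $O'$ with $\fro{O-O'}\la\zeta$. Given $V$ and $W$, take the net point nearest to their data, and build $\hat V$, $\hat W$ and $\Xi^{ab}$ from the corresponding $O'$. Then
\[
\fro{V-\hat V}^2+\fro{W-\hat W}^2\la\zeta N,\qquad \sum_{a,b}\vert w^a\circ v^b-\omega^{ab}\vert^2\la\zeta N,\qquad \Vert H-O'EO'^\dagger\Vert\la\zeta.
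\]
By the first bound in \eqref{z1}, we have $\sum_{a,b}\vert\diag(\Xi^{ab}(V-\hat V)^\dagger)\vert^2\la\zeta N/\eta^2\ll N$. For the same reason, replacing $O'EO'^\dagger$ by $H$ changes the second sum in \eqref{z1} by $\tilde O(\zeta N/\eta^2)$. Moreover $\sigma\le sy/N+O(N^{-1/2})$. We conclude that
\[
\sum_{a,b}\vert\diag(\dot V^{ab}V^\dagger)\vert^2\ll N,\qquad
\sum_{a,b}\ip{\Xi^{ab}}{H\Xi^{ab}}\le\frac{sy}{gN}\fro{K'}^2+\oo(N),\qquad
\sum_{a,b}\fro{H^{1/2}\dot V^{ab}}^2\lesssim N.
\]
Summing \eqref{approx} over $a,b$ and using the Cauchy--Schwarz inequality, we obtain
\[
s\ip S{WW^\dagger}-2\sum_{a,b}\ip{Sw^a}{\Xi^{ab}e_b}+\sum_{a,b}\ip{\Xi^{ab}}{\Lambda\Xi^{ab}}+\frac{sy}{gN}\fro{K'}^2\ge-\oo(N).
\]
We have $\fro{SW}\le\fro{HW}+\fro\Lambda\lesssim\sqrt{N\delta}$. Since $sN\delta\lesssim N$, the first sum is $\oo(N)$ by \eqref{z2}. The second sum is $\la\eta^{-2}\Vert\Lambda\Vert_1\lesssim N\sqrt\delta/\eta^2\ll N$. Dividing by $s\gtrsim1/\delta$ completes the proof.

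\section{Proof of Proposition~\ref{propker}}\label{appker}
We show that $\Lambda$ is close to the trial multiplier in mean square, that it has only $o(k)$ markedly negative entries, and that the remaining error cannot enlarge the kernel much. We use only \eqref{det}, \eqref{apriori} and $SX=0$, so we may replace $V$ by $X^{1/2}$. Let $D$ be the matrix of Lemma~\ref{lemcert} for $F=F_*$.

\subsection{\rm The Multipliers in Mean Square}
Apply \eqref{c3} with $Z=X$. We have $\ip DX=0$, $E_0+F_*\succeq\theta$ and $\tr Y=N-\oo(N)$. Hence
\[
\ip HX\ge\Phi_*+\fro{B^{1/2}(H+DP)V}^2-\oo(N\delta).
\]
The hypothesis then gives $\ip HX=\Phi_*+\oo(N\delta)$ and $\fro{P^\perp(H+DP)V}^2\ll N\delta$. Since $SV=0$,
\[
(D-\Lambda)V=P^\perp(H+DP)V+PHV+PDPV+DP^\perp V.
\]
The squared Frobenius norms of the last three terms are $O(h_MN\delta)$, $\tilde O(N\delta^{3/2})$ and $\tilde O(\zeta N\delta)$. The norm of the left side is $\fro{D-\Lambda}$. Thus $\Delta\triangleq\Lambda-D+\Phi_*/N$ satisfies
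\begin{equation}
\fro\Delta^2\ll N\delta,\qquad \tr\Delta=\Phi_*-\ip HX\ll N\delta. \label{Del}
\end{equation}

\subsection{\rm The Exceptional Multipliers}
For $0<\tau\le1/(2g)$ let $\cI_\tau=\{i:\Lambda_{ii}<-\tau\}$. We prove that there is a constant $c_3>0$, independent of $\tau$, such that
\begin{equation}
\tau\vert\cI\vert\le N^{-c_3}/\delta\qquad\text{for all }\cI\subseteq\cI_\tau\text{ with }\vert\cI\vert\le1/\delta. \label{bad}
\end{equation}

First we bound all multipliers from below. By \eqref{gx} there is a constant $x_0>0$ with $\tr B_{x_0}/N\ge0.8g$ for large $N$. Put $\psi=B_{x_0}e_i$. By \eqref{HW} we have $\psi_i\ge0.75g$, and $\psi_j\la N^{-1/2}$ for $j\ne i$. Since $\psi^\dagger H\psi\le\psi_i$ and $\Vert\Lambda\Vert_1\lesssim N\sqrt\delta$,
\[
-C\delta\le\psi^\dagger S\psi\le\psi_i+\Lambda_{ii}\psi_i^2+\tilde O(\sqrt\delta).
\]
Hence $\Lambda_{ii}\ge-3/(2g)$ for all $i$. In particular,
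\begin{equation}
\vert1+g\Lambda_{ii}\vert\le1-g\tau\qquad\text{for }i\in\cI_\tau. \label{contr}
\end{equation}

Put $\hat V=X_*^{1/2}$. The Powers--St{\o}rmer inequality \cite{PS} and Proposition~\ref{propval}-c) give
\[
\fro{V-\hat V}^2\le\Vert X-X_*\Vert_1\le N^{1-2c}
\]
for a constant $c\in(0,1/3)$. Let $L=N^{c/2}$ and $x=L\delta$, so that $x\ll1$. By \eqref{HW}, \eqref{scales} and \eqref{gx}, w.h.p.\ for all $i$ and all $\vert\cI\vert\le1/\delta$,
\begin{equation}
\vert\hat v_i\vert=1+\oo(1),\quad [xB_xX_*]_{ii}=1+\oo(1),\quad \Vert\hat V_\cI\Vert\la1,\quad \Vert(B_x)_{\cI\cI}-g\Vert\ll1,\quad \Vert(B_x^2)_{\cI\cI}\Vert\la x^{p-2}. \label{loc}
\end{equation}

Let $\cI$ be as in \eqref{bad}, with complement $\cI'$, and write $\Lambda'=\Lambda_{\cI'\cI'}$. The equation $SV=0$ is equivalent to $V+B_x\Lambda V=xB_xV$. Pairing the rows in $\cI$ with $\hat V_\cI$ gives
\begin{equation}
\ip{\hat V_\cI}{V_\cI+(B_x)_{\cI\cI}\Lambda_{\cI\cI}V_\cI}+\ip{\hat V_\cI}{(B_x)_{\cI\cI'}\Lambda'V_{\cI'}}=\ip{\hat V_\cI}{(xB_xV)_\cI}. \label{pair}
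\end{equation}
By \eqref{contr} and \eqref{loc}, the first term is at most $(1-g\tau)\vert\cI\vert+\oo(1/\delta)$. On the right, replacing $V$ by $\hat V$ causes an error that is
\[
\la\sqrt{x^p\vert\cI\vert}\,\fro{V-\hat V}\le L^{p/2}N^{-c}/\delta\ll1/\delta.
\]
So the right side equals $\vert\cI\vert+\oo(1/\delta)$. Since $\Vert\hat V_\cI\Vert\la1$ and $p<2$, the bound \eqref{bad} follows once we show that
\begin{equation}
\Vert(B_x)_{\cI\cI'}\Lambda'V_{\cI'}\Vert_1\la L^{p/2-1}/\delta. \label{cross}
\end{equation}
The entries of $\Lambda$ on $\cI$ are bounded. Hence \eqref{det} and \eqref{apriori} give
\begin{equation}
\fro{\Lambda'}^2\lesssim N\delta,\qquad \vert\tr\Lambda'\vert\lesssim N\delta. \label{Lp}
\end{equation}

To prove \eqref{cross}, first fix a set $\cI$ of size at most $1/\delta$ and condition on $O_\cI$. Then $O_{\cI'}=O''\Theta^\dagger$. Here the columns of $\Theta$ form an orthonormal basis of the kernel of $O_\cI$, and $O''$ is Haar of size $N-\vert\cI\vert$. Put
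\[
C_1=\Theta^\dagger(E+\delta)^{-1/2},\qquad C_2=\Theta^\dagger(E+x)^{-1}O_\cI^\dagger.
\]
We have $\fro{C_1}^2\lesssim N$ and $\Vert C_1\Vert^2\le1/\delta$. By \eqref{loc}, w.h.p.\ $\Vert C_2\Vert^2\la x^{p-2}$ and $\fro{C_2}^2\la x^{p-2}/\delta$. Moreover, for any $V$,
\[
(B_x)_{\cI\cI'}\Lambda'V_{\cI'}=\big(C_2^\dagger O''^\dagger\Lambda'O''C_1\big)(E+\delta)^{1/2}O^\dagger V.
\]
By \eqref{KR} and \eqref{Lp}, the traceless part of $\Lambda'$ contributes $\tilde O(x^{p/2-1})$ to the Frobenius norm of the first factor. The scalar part contributes $O(\delta\fro{C_2}\Vert C_1\Vert)\la x^{p/2-1}$. So for each fixed $\cI$, with probability at least $3/4$,
\begin{equation}
\Vert(B_x)_{\cI\cI'}\Lambda'V_{\cI'}\Vert_1\la x^{p/2-1}\fro{(E+\delta)^{1/2}O^\dagger V} \label{fixedI}
\end{equation}
holds for all $V$ and all diagonal $\Lambda'$ that satisfy \eqref{Lp}.

By \eqref{transfer}, w.h.p.\ for every $\vert\cI\vert\le1/\delta$, the property \eqref{fixedI} holds for some $O'$ with $\fro{O-O'}\la(N\delta)^{-1/2}$. For our $V$,
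\[
\fro{(E+\delta)^{1/2}O'^\dagger V}\la\sqrt{N\delta}+\delta^{-1/2}\lesssim\sqrt{N\delta}.
\]
Thus the right side of \eqref{fixedI} at $O'$ is $\la x^{p/2-1}\sqrt{N\delta}=L^{p/2-1}/\delta$. Returning from $O'$ to $O$ changes the left side by at most
\[
2x^{-1}\fro{O-O'}\fro{\Lambda V}\la1/(L\delta).
\]
This proves \eqref{cross}, and hence \eqref{bad}.

\subsection{\rm The Dimension of the Kernel}
Choose $\tau=N^{-c_4}$ with $0<c_4<c_3$ so small that $\Vert D\Vert\le\tau$ and $\fro\Delta^2/\tau\ll N\delta$. Applying \eqref{bad} to a subset of size $\min(\vert\cI_\tau\vert,\lfloor1/\delta\rfloor)$ gives $\vert\cI_\tau\vert\ll k$. Let $\hat\Delta$ be obtained by clipping the entries of $\Delta$ to $[-2\tau,2\tau]$. Then $\Delta_{ii}\ge\hat\Delta_{ii}$ for $i\notin\cI_\tau$. Since $\vert\Delta_{ii}-\hat\Delta_{ii}\vert\le\Delta_{ii}^2/\tau$, the bounds \eqref{Del} yield
\begin{equation}
\Vert\hat\Delta\Vert\ll1,\qquad \fro{\hat\Delta}^2\ll N\delta,\qquad \tr\hat\Delta\ll N\delta. \label{hatD}
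\end{equation}

Suppose that $\dim\ker S>(1+\epsilon/2)k$. Then $\ker S$ contains a subspace of dimension $q=\lceil\epsilon k/8\rceil$ whose vectors vanish on $\cI_\tau$ and are orthogonal to the first $\lceil(1+\epsilon/8)k\rceil$ columns of $O$. Let $Z$ be $N/q$ times the projector onto this subspace, and put $Y=U^\dagger ZU$. Then $\tr Z=N$ and $\fro Z\lesssim N\sqrt\delta$. By Assumption~2-b) there is a constant $\epsilon'>0$ such that $Z$ is supported on eigenvalues $h_j\ge(1+\epsilon')\theta$. Hence $\ip HZ\gtrsim N\delta$. Since $\ip{P^\perp}Z\le\ip HZ/h_M$, we also have
\[
\ip{E_0}Y\ge(1+\epsilon')\theta N-\oo(\ip HZ).
\]
For a small constant $a>0$, write $H+D=aH+(1-a)(H+D/(1-a))$ and apply \eqref{c3} with $F=F_*/(1-a)$. This gives
\[
\ip{H+D}Z\ge a\ip HZ+(1-a)(1+\epsilon')\theta N-\frac{gN\fro{F_*}^2}{2(1-a)}-\oo(\ip HZ).
\]
We have $g\fro{F_*}^2\le g\theta\tr F_*=\theta$. So we can choose $a$, depending only on $\epsilon'$, such that the second and third terms add up to at least $\Phi_*$. By \eqref{unif} and \eqref{hatD},
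\[
\ip\Delta Z\ge\ip{\hat\Delta}Z=\tr\hat\Delta+\ip{\hat\Delta^\circ}Z\ge-\oo(\ip HZ).
\]
Altogether,
\[
0=\ip SZ=\ip{H+D}Z-\Phi_*+\ip\Delta Z\ge(a-\oo(1))\ip HZ>0.
\]
This contradiction completes the proof.
\end{document}
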